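# A Short Proof of the Optimality of Spread Edges When No Shape Edge Is Missed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amit, Geman, and Fan compare shape detectors that OR binary edges over disjoint rectangles and count the responses. In their model the edges are independent. When every on-shape edge is detected and the thresholds allow no false negatives, they conclude that the best rectangle is a one-pixel strip spanning the range of boundary positions. Their argument uses a normal approximation and two conditions on the background edge density. We obtain this conclusion exactly, at every density, from one chain of implications. Their proposition also compares plain summing with ORing over thick rectangles. We prove that comparison in their sense, under the normal approximation, with a weaker hypothesis. For exact error rates, we show that it holds in the parameter range they consider but can fail for long boundaries.

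**Index Terms**—Spread edges, local ORing, false positive rate, binomial tails, shape detection.

## 1 INTRODUCTION

We study a test for a shape whose position is known only to within $\ell$ pixels. The area swept out by its boundary is cut into rectangles measuring $s$ pixels across the boundary and $k$ pixels along it. Each rectangle supplies one *spread edge*, the OR of the edges inside it, and the shape is reported when enough spread edges are present. The problem is to choose $s$ and $k$ to minimize the false positive rate $\delta^{s,k}$ without ever missing the shape.

### 1.1 The Optimality Result

The main mathematical result of Amit, Geman, and Fan [2] is the Proposition in their Section A.2. It concerns independent edges, present with probability $p=1$ on the shape and $q$ elsewhere. Under the hypotheses

$$k\ge 2,\qquad \ell q\le \tfrac12,\qquad (1-q)^{k\ell}\le 1-\ell q, \tag{1}$$

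it asserts that

$$\delta^{\ell,1}\le\delta^{1,1}<\delta^{\ell,k}\le\delta^{1,k}, \tag{2}$$

and that $s=\ell$, $k=1$ is the best choice. The outer inequalities in (2) are proved exactly. The middle one is proved after both rates have been replaced by normal approximations. The optimality conclusion passes through that inequality, so it inherits both the approximation and the hypotheses.

### 1.2 Contributions

Throughout, we work in the same model, with $p=1$.

- **Optimality.** The passage through $\delta^{1,1}$ is unnecessary. An edge map accepted by the test $(\ell,1)$ is accepted by every test $(s,k)$. Hence optimality is exact and needs neither (1) nor any calculation.
- **The Middle Inequality.** Its normal approximation, which is what [2] establishes, follows by keeping one term of a binomial sum. The single condition $\ell q\le 1-1/k$ replaces (1).
- **Exact Rates.** For exact probabilities, the middle inequality does not follow from (1), as we show by a counterexample. It does follow if, in addition, $k\ge3$, or $\ell q\le 2/5$, or the boundary is at most 50 pixels long.

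Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the entire new proof of the result of [2]. Section 5 and the Appendix treat the further question of exact rates and are not needed for that proof. Section 6 discusses the scope of the results.

## 2 RELATED WORK

**Spread Features.** Local ORing is used for detection in [1] and [7]. Blanchard and Geman [3] analyze hierarchies of tests with no false negatives, focusing on the order in which tests are performed and the power assigned to each.

**The Original Argument.** The closest work is [2], and we know of no other proof of its Proposition. The model, the thresholds, and the normal scores below are taken from it. So is the inequality $\delta^{\ell,k}\le\delta^{s,k}$, obtained there by bounding maxima by sums. Our proof differs in comparing different values of $k$ directly and in its estimate of the normal scores.

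**Pooling.** Boureau, Ponce, and LeCun [4] compare max pooling with average pooling in terms of class separation. Our criterion is instead the false positive rate at zero false negatives.

**Binomial Tails.** The supplementary results use three standard tools: Chernoff's exponential bound [5], the single-term lower bound from the method of types [6, Chapter 11], and Robbins' form of Stirling's formula [8].

## 3 DATA MODEL

### 3.1 Edges

The shape in [2] is a translated square, and one edge type, say vertical, is analyzed. The relevant data form a binary array with $M$ rows and $\ell$ columns, where $M$ is the length of the boundary. An entry equal to 1 is an *edge*.

Under the background distribution $P_0$, the entries are independent and equal 1 with probability $q\in(0,1)$. When the shape is present, its pose selects one entry in each row. These entries equal 1 with probability $p=1$, and the others are distributed as background.

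### 3.2 Tests

Let $k$ divide $M$ and $s$ divide $\ell$. Group the rows into $m=M/k$ *bands* of $k$ consecutive rows, and cut each band into *regions* of width $s$. Let $J^{s,k}$ be the number of regions containing an edge.

As in [2], each pose meets exactly $m$ regions, one in each band. In the presence of the shape, therefore, $J^{s,k}\ge m$, and equality has positive probability. The strictest threshold test with no false negatives thus accepts when $J^{s,k}\ge m$. Its false positive rate is

$$\delta^{s,k}=P_0(J^{s,k}\ge m).$$

The normal approximation to this rate is $\tilde\delta^{s,k}=1-\Phi(z^{s,k})$, where $\Phi$ is the standard normal distribution function and $z^{s,k}=(m-E_0J^{s,k})/\sqrt{\operatorname{Var}_0J^{s,k}}$.

Under $P_0$, the count $J^{1,1}$ is binomial $B(M\ell,q)$ and $J^{\ell,k}$ is binomial $B(m,Q)$, where $Q=1-(1-q)^{k\ell}$ is the probability that a band contains an edge. Hence

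$$z^{1,1}=(1-\ell q)\sqrt{\frac{M}{\ell q(1-q)}},\qquad z^{\ell,k}=\sqrt{\frac Mk\cdot\frac{1-Q}{Q}}. \tag{3}$$

## 4 THE OPTIMAL SPREAD

**Proposition 1.** *In the model of Section 3, the following hold.*

1. *For all $q$, $s$, and $k$,*
$$\delta^{\ell,1}\le\delta^{\ell,k}\le\delta^{s,k},$$
*and the first inequality is strict if $k\ge2$. In particular, $(\ell,1)$ minimizes the exact false positive rate over all $(s,k)$.*
2. *If $\ell q\le 1-1/k$, then $\tilde\delta^{1,1}<\tilde\delta^{\ell,k}$.*

**Note.** Part 1 includes both outer inequalities of (2). Part 2 is the middle inequality in the form proved in [2], and its hypothesis holds whenever $k\ge2$ and $\ell q\le1/2$.

**Proof.** For part 1, observe that

$$\begin{aligned}
\text{every row contains an edge}\ &\Longrightarrow\ \text{every band contains an edge}\\
&\Longrightarrow\ \text{at least } m \text{ regions contain an edge.}
\end{aligned}$$

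These three events have probabilities $\delta^{\ell,1}$, $\delta^{\ell,k}$, and $\delta^{s,k}$. If $k\ge2$, an array with exactly one edge per band has positive probability and lies in the second event but not the first.

For part 2, $Q$ is at least the probability of exactly one edge in a band, so $Q\ge k\ell q(1-q)^{k\ell-1}>k\ell q\,(1-Q)$. By (3),

$$z^{\ell,k}<\frac1k\sqrt{\frac{M}{\ell q}}\le(1-\ell q)\sqrt{\frac{M}{\ell q}}<z^{1,1}.\qquad\square$$

## 5 EXACT ERROR RATES

We now ask whether the tildes can be removed from part 2. Write $\lambda=\ell q$, and note that $\delta^{\ell,k}=Q^{M/k}$.

### 5.1 A Counterexample

For $\ell\ge2$, let $b$ be the probability that a $B(M\ell,1/\ell)$ variable equals $M$. Dividing one binomial probability by the other gives

$$P_0(J^{1,1}=M)=b\rho^M,\qquad \rho=\lambda\left(1+\frac{1-\lambda}{\ell-1}\right)^{\ell-1}. \tag{4}$$

Since $M$ is the mode of $B(M\ell,1/\ell)$, we have $b\ge1/(M\ell+1)$.

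Take $k=2$, $\ell=10$, $q=1/20$, and $M=1000$. Then $\lambda=1/2$ and $(1-q)^{20}<0.36$, so (1) holds. However,

$$\rho^2=\tfrac14(19/18)^{18}>0.6616,\qquad Q=1-(19/20)^{20}<0.6416,$$

so that $\rho^2/Q>1.03$. Since $1.03^{25}>2$,

$$\frac{\delta^{1,1}}{\delta^{\ell,2}}\ge b\left(\frac{\rho^2}{Q}\right)^{500}>\frac{2^{20}}{10001}>100.$$

Thus the exact middle inequality fails. The thresholds here lie about 23 and 17 standard deviations above the background means, where the normal approximation does not preserve the order of the two tails.

### 5.2 Sufficient Conditions

**Proposition 2.** *In the model of Section 3, let $k\ge2$ and $\ell q\le1/2$. If $k\ge3$, or $\ell q\le2/5$, or $M\le50$, then all of (2) holds for the exact rates.*

**Note.** The last case covers the range $10<M<50$ singled out in [2, Section A.3].

**Proof.** By Proposition 1, only the middle inequality remains. Markov's inequality applied to $\lambda^{-J^{1,1}}$ gives

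$$\delta^{1,1}\le\lambda^M\left(1+\frac{1-\lambda}{\ell}\right)^{M\ell}<(\lambda e^{1-\lambda})^M,$$

whereas $\delta^{\ell,k}>(1-e^{-k\lambda})^{M/k}$. It is therefore enough to have

$$(\lambda e^{1-\lambda})^k+(e^{-\lambda})^k\le1,\quad\text{or equivalently}\quad\frac{e^{k\lambda}-1}{\lambda^k}\ge e^k. \tag{5}$$

For $k=3$ and $\lambda\le1/2$, the exponential series yields

$$\frac{e^{3\lambda}-1}{\lambda^3}>\frac3{\lambda^2}+\frac9{2\lambda}\ge21>e^3.$$

Both bases in the first form of (5) are less than 1, so (5) then holds for every $k\ge3$. For $k=2$ and $\lambda\le2/5$,

$$\frac{e^{2\lambda}-1}{\lambda^2}>\frac2\lambda+2+\frac{4\lambda}3\ge\frac{113}{15}>e^2,$$

because $2/\lambda+4\lambda/3$ decreases on $(0,1)$. The remaining case, $k=2$ and $M\le50$, is proved in the Appendix. $\square$

## 6 DISCUSSION

When no shape edge is missed, the one-pixel strip is optimal because its test accepts a subset of the edge maps accepted by any of its rectangular competitors. This inclusion makes no reference to $P_0$. With the same thresholds, the nonstrict inequalities in part 1 of Proposition 1 therefore hold for every background distribution, including correlated clutter. The counterexample concerns only the order of two suboptimal tests and does not affect the design recommended in [2].

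As in [2], optimality is within the family of tests $(s,k)$. We make no claim for $p<1$, which is studied there only numerically. In that case the thresholds must tolerate empty rows, and the inclusion need not hold.

## APPENDIX

We complete the proof of Proposition 2. Let $k=2$, $\lambda\le1/2$, and $2\le M\le50$. If $\ell=1$, the claim is the strict inequality in part 1 of Proposition 1, so assume $\ell\ge2$.

Put $a_j=P_0(J^{1,1}=j)$. For $M\le j<M\ell$,

$$\frac{a_{j+1}}{a_j}=\frac{(M\ell-j)q}{(j+1)(1-q)}<\frac{(\ell-1)q}{1-q}\le\lambda\le\frac12.$$

Summing a geometric series and using (4), we get $\delta^{1,1}<2b\rho^M$, where $\rho\le\lambda e^{1-\lambda}$.

Robbins [8] proves that, for $n\ge1$, $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$ with $1/(12n+1)<r_n<1/(12n)$. In particular, $r_n$ is positive and decreasing, so

$$b=\sqrt{\frac{\ell}{2\pi M(\ell-1)}}\;e^{\,r_{M\ell}-r_M-r_{M(\ell-1)}}<\frac1{\sqrt{\pi M}}.$$

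Together with $\delta^{\ell,2}>(1-e^{-2\lambda})^{M/2}$, this gives

$$\left(\frac{\delta^{1,1}}{\delta^{\ell,2}}\right)^2<\frac{4}{\pi M}\,g(\lambda)^M,\qquad g(\lambda)=\frac{e^2\lambda^2}{e^{2\lambda}-1}.$$

On $(0,1/2]$ we have $1-e^{-2\lambda}>2\lambda-2\lambda^2\ge\lambda$, and hence

$$(\log g)'(\lambda)=\frac2\lambda-\frac{2}{1-e^{-2\lambda}}>0.$$

Thus $g(\lambda)\le g(1/2)=e^2/(4e-4)<1.076$.

It remains to check that $1.076^M-\pi M/4<0$ on $[2,50]$. This function is convex, so it suffices to check the endpoints:

$$1.076^2<1.16<\pi/2,\qquad 1.076^{50}<39<50\pi/4.$$

Hence $\delta^{1,1}<\delta^{\ell,2}$. $\square$
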